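# A Sharp Precision Threshold for Layer-wise Quantized Optimistic Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise quantization communicates different layers of a model at different precisions. In a game, these layers also belong to different players. We determine, up to a boundary case, which variance levels preserve the $\mathcal O(1/T)$ rate of Quantized Optimistic Dual Averaging (QODA) without co-coercivity. With one learning rate and $K$ nodes, the rate is attainable in every smooth convex-concave game when the two players' relative variances satisfy $\varepsilon_1+\varepsilon_2<2K$. When $\varepsilon_1+\varepsilon_2>2K$, there is a bilinear instance on which no adaptive learning-rate rule achieves $o(1/\sqrt T)$. One player's precision can therefore compensate for its opponent's lack of it. With three players this is impossible, and the threshold becomes $\max_i\varepsilon_i=K$.

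## 1 Introduction

Unbiased quantization is usually regarded as safe. In smooth convex minimization, a coarser quantizer calls for a smaller learning rate and changes only the constant in the convergence bound. Variational inequalities (VIs) are more delicate. Their dynamics can rotate around a solution, and the damping supplied by optimism is then of the same order in the learning rate as the energy supplied by noise.

Nguyen et al. (2025) introduced QODA, which combines optimistic dual averaging with layer-wise quantization, and applied it to GAN training. They state two $\mathcal O(1/T)$ guarantees under relative noise. The first uses one learning rate and assumes co-coercivity, which excludes bilinear games. The second uses two learning rates on different scales and assumes bounded feedback. Both summarize the quantizer by a single variance bound, governed by the coarsest levels.

We ask: *how coarse may the layers be before the fast rate is lost, and does it matter which player owns them?*

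### 1.1 Summary of Contributions

- **A Sharp Threshold with Transferable Precision**: For every fixed ratio between the extrapolation and update rates, we locate the variance at which the best worst-case rate jumps from $1/T$ to $1/\sqrt T$. In two-player zero-sum games it depends on the **average** of the players' variances. With three or more players it depends on the **maximum**.
- **Lower Bounds for All Learning-Rate Rules**: Above the threshold, one instance defeats every rule, including rules that know the game and observe the whole past. For stochastic rounding with one learning rate, a layer of dimension $d_m$ needs $\Theta(\sqrt{d_m}/K)$ uniform levels in the worst case.
- **A Parameter-Free Rule that Reaches the Threshold**: AdaGrad-type rates with any exponent in $(0,1/2)$ work everywhere below the threshold. At exponent $1/2$, including the default QODA schedule, **arbitrarily small** relative noise can destroy the fast rate.

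### 1.2 Related Works

The closest positive result is due to Hsieh et al. (2022), who obtain constant regret under relative noise by separating the extrapolation rate $\gamma$ from the update rate $\eta$. For relative variance $\rho$, their Theorem 1 requires $\rho\le\gamma/(2\eta)-1$, which never holds when $\gamma=\eta$. We show that the exact threshold is $2\gamma/\eta-1$, and that in two-player zero-sum games it need only hold on average. The fast rates of Antonakopoulos et al. (2021) and Ramezani-Kebrya et al. (2023) assume co-coercivity.

The closest negative result is due to Chavdarova et al. (2019). On a bilinear finite sum, constant-step extragradient diverges in mean square when a minibatch holds at most half of the data. Half of the data corresponds to relative variance one, so that critical value already appears in their example. Yoon and Loizou (2026) give further counterexamples for prescribed extragradient schedules. These works do not provide a matching guarantee for all monotone operators, a trade-off between players, or a gap lower bound for arbitrary adaptive rules.

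We add the payoff to an energy function, as in the conserved energy of alternating gradient play (Bailey et al., 2020). We also use the classical corrector method of averaging (Kushner, 1984) and negative-moment tests for transience (Lamperti, 1960).

**Paper organization**: Sections 2 and 3 describe the model and the method. Section 4 states the threshold, and Section 5 treats the default schedule. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Variational Inequalities

Let $A:\mathbb R^d\to\mathbb R^d$ be monotone and $L$-Lipschitz in the Euclidean norm, with $A(p)=0$. For a compact neighborhood $\mathcal X$ of $p$ and an initial point $X_1$, put
$$\operatorname{Gap}_{\mathcal X}(w)=\sup_{z\in\mathcal X}\langle A(z),w-z\rangle,\qquad D=\sup_{z\in\mathcal X}\|X_1-z\|.$$
The coordinates are divided into layers, and the layers among players. We write $v^i$ for player $i$'s part of a vector $v$. The **min-max case** has two players and $A=(\nabla_xf,-\nabla_yf)$ for a convex-concave $f$.

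### 2.2 Noise Model

In round $t$, the nodes query a point $W_t$. Their decoded messages average to $g_t=a_t+u_t$, where $a_t=A(W_t)$. The expectation $\mathbb E_t$ conditions on everything before $g_t$ is drawn.

**Assumption 2.1** (Player-wise Relative Noise). $\mathbb E_tu_t=0$ and $\mathbb E_t\|u_t\|^2\le\sum_i\rho_i\|a_t^i\|^2$.

Suppose $K$ nodes quantize $a_t$ independently, and layer $m$ uses an unbiased quantizer with $\mathbb E\|Q_m(v)-v\|^2\le\varepsilon_m\|v\|^2$. Then we may take $\rho_i=\max_m\varepsilon_m/K$, the maximum being over player $i$'s layers. The assumption also covers the global normalization and relative oracle noise of Nguyen et al. (2025), with $\rho_i=(\varepsilon_Q\sigma_R+\varepsilon_Q+\sigma_R)/K$ in their notation.

Define the **effective variance**
$$\bar\rho=\tfrac12(\rho_1+\rho_2)\ \text{ in the min-max case},\qquad \bar\rho=\max_i\rho_i\ \text{ otherwise}.$$

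## 3 Quantized Optimistic Dual Averaging

Fix the ratio $r=\gamma_t/\eta_t\ge1$. The case $r=1$ is QODA with one learning rate. Starting from $Y_1=g_0=0$, the updates are
$$W_t=X_t-r\eta_tg_{t-1},\qquad Y_{t+1}=Y_t-g_t,\qquad X_{t+1}=X_1+\eta_{t+1}Y_{t+1}.$$
We abbreviate $\operatorname{Gap}_T=\operatorname{Gap}_{\mathcal X}\big(\frac1T\sum_{t\le T}W_t\big)$.

A **rule** is any positive non-increasing sequence $(\eta_t)$ in which $\eta_t$ is determined before $g_t$ is drawn. Our parameter-free rule is
$$\eta_t=\Big(1+\sum_{s<t}\|g_s\|^2\Big)^{-\theta}.\tag{Ada}$$

## 4 Theoretical Guarantees

### 4.1 Convergence below the Threshold

The following theorem is proved in Appendix A.

**Theorem 4.1** (Fast Rate). Suppose Assumption 2.1 holds and $\Delta:=2r-1-\bar\rho>0$.

(a) There are $c,C>0$, depending only on $r$, such that $\eta_t\equiv c\Delta/L$ gives
$$\mathbb E\operatorname{Gap}_T\le \frac{CLD^2}{\Delta^2T}.$$

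(b) For every $\theta\in(0,1/2)$, the rule (Ada) gives $\mathbb E\operatorname{Gap}_T=\mathcal O(1/T)$.

### 4.2 Lower Bounds above the Threshold

Call a game, together with its quantizers and initial point, **slow** if every rule with $\eta_1\le1$ satisfies
$$\limsup_{T\to\infty}\sqrt T\,\mathbb E\operatorname{Gap}_T>0.$$
The cap on $\eta_1$ is a normalization, and any other cap is handled by rescaling the game. In our examples $p=0$, and $\mathcal X$ is any compact neighborhood of it. The next theorem is proved in Appendices B and C.

**Theorem 4.2** (Sharpness). Fix $K\ge1$ and $r\ge1$. In each case below, there is a slow instance with dithered uniform quantizers that satisfies Assumption 2.1.

(a) If $\rho_1+\rho_2>2(2r-1)$, it can be a bilinear min-max game.

(b) If $\rho_1>2r-1$, it can be a three-player zero-sum game with pairwise bilinear losses, in which players 2 and 3 communicate exactly.

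The exponent $1/2$ is exact, as shown in Appendix A.1.

**Proposition 4.3** (Fallback Rate). Under Assumption 2.1 with arbitrary $\rho_i$, the rule $\eta_t=\eta_1/\sqrt t$ with $\eta_1$ small enough gives $\mathbb E\operatorname{Gap}_T=\mathcal O(1/\sqrt T)$.

**Remark 4.4.** Take $r=1$. The variances $(\rho_1,\rho_2)=(1.9,0)$ are safe in every min-max game. The variances $(1.1,1.1)$ are not, although their maximum is smaller. The reason is that along the flow $\dot z=-A(z)$,
$$\tfrac{d}{dt}f=\|\nabla_yf\|^2-\|\nabla_xf\|^2 .$$
On a bounded trajectory, the two players therefore carry equal shares of $\|A\|^2$ on average. With three players, a slow rotation can be concentrated on one of them.

### 4.3 Layer-wise Level Bounds

Now let each layer be normalized by its Euclidean norm and rounded stochastically to levels $0=\ell_0<\ell_1<\dots<1$. For uniform levels of spacing $1/s_m$, Alistarh et al. (2017, Lemma 3.1) give $\varepsilon_m\le\sqrt{d_m}/s_m$. Theorem 4.1 thus applies whenever
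$$s_m>\frac{\sqrt{d_m}}{(2r-1)K}\quad\text{for every layer }m.$$
This order is necessary, even if only one layer is quantized. The proof is in Appendix C.3.

**Theorem 4.5** (Necessary Number of Levels). There is a universal $C_*$ with the following property. If $k$ is even and $\ell_1\sqrt k\ge C_*rK$, there is a slow smooth convex-concave game in which one layer of dimension $k$ uses these levels and all other layers are exact.

## 5 The Default Learning Rate

For $K=r=1$, the default schedule of Nguyen et al. (2025) is
$$\eta_t=\Big(1+\sum_{s<t}\|g_s-g_{s-1}\|^2\Big)^{-1/2}.\tag{Def}$$
This schedule has no positive noise threshold that is uniform in the initial point.

**Proposition 5.1.** Let $K=r=1$ and $\rho>0$. For each of the rules (Def) and (Ada) with $\theta=1/2$, there are a bilinear game, an initial point, and noise satisfying Assumption 2.1 with $\rho_1=\rho_2=\rho$, such that $\limsup_T\sqrt T\,\mathbb E\operatorname{Gap}_T>0$.

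Each decrease of $\eta_t$ pulls the iterate toward $X_1$. If the noise is stronger on one side of an orbit, these pulls sustain the oscillation. Appendix D constructs such noise, which is not a stochastic-rounding error. Hence co-coercivity cannot simply be dropped from the relative-noise guarantee for (Def), and Theorem 4.1(b) fails at $\theta=1/2$.

## 6 Conclusion and Future Directions

Precision can be traded between the two sides of a min-max game, but not in general among three players. Our lower bounds concern QODA with a fixed ratio $r$, and Theorem 4.1 shows how far to raise $r$ to escape them. We leave open the boundary $\Delta=0$, two-player general-sum games, and the best constant in Theorem 4.5.

## A Analysis below the Threshold

By induction, the iterates and feedback are square integrable at every finite time.

### A.1 Template Inequality

Put $\lambda_t=\eta_t-\eta_{t+1}$, $e_t=\lambda_t\|Y_{t+1}\|^2$, and
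$$H_t(z)=\eta_t\|Y_t\|^2+2\langle Y_t,X_1-z\rangle=\frac{\|X_t-z\|^2-\|X_1-z\|^2}{\eta_t}.$$
Expanding the updates gives
$$H_{t+1}(z)-H_t(z)=-2\langle g_t,W_t-z\rangle-2r\eta_t\langle g_t,g_{t-1}\rangle+\eta_t\|g_t\|^2-e_t.\tag{1}$$
Summing and using Young's inequality,
$$H_{T+1}(z)\le-2\sum_{t\le T}\langle g_t,W_t-z\rangle+(1+2r)\sum_{t\le T}\eta_t\|g_t\|^2.\tag{2}$$

**Lemma A.1.** Every rule satisfies
$$T\,\mathbb E\operatorname{Gap}_T\le D^2\,\mathbb E\eta_{T+1}^{-1}+(1+r)\,\mathbb E\sum_{t\le T}\eta_t\|g_t\|^2.$$

*Proof.* Let $M_t=\sum_{s<t}u_s$. Monotonicity and (2) give
$$T\operatorname{Gap}_T\le\frac{D^2}{2\eta_{T+1}}+\frac{1+2r}2\sum_{t\le T}\eta_t\|g_t\|^2-\sum_{t\le T}\langle u_t,W_t-X_1\rangle+D\|M_{T+1}\|.$$
The third term has mean zero. The last is at most $\frac{D^2}{2\eta_{T+1}}+\frac12\eta_{T+1}\|M_{T+1}\|^2$. Finally, sum the inequalities $\mathbb E_t[\eta_{t+1}\|M_{t+1}\|^2]\le\eta_t\|M_t\|^2+\eta_t\mathbb E_t\|g_t\|^2$. ∎

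*Proof of Proposition 4.3.* Let $m_T=\max_{t\le T}\mathbb E\|g_t\|^2$. By (2) at $z=p$,
$$\mathbb E\|X_{T+1}-p\|^2\le D^2+2(1+2r)\eta_1^2m_T.$$
Hence $\mathbb E\|g_{T+1}\|^2\le C'L^2(D^2+\eta_1^2m_T)$, where $C'$ depends on $r$ and the $\rho_i$. If $C'L^2\eta_1^2\le1/2$, then $m_T$ is bounded. Apply Lemma A.1. ∎

### A.2 Energy Inequality

Assume $\Delta>0$. In this subsection, constants depend only on $r$. Set $\kappa=(\rho_1-\rho_2)/2$ in the min-max case. Otherwise set $\kappa=0$ and omit the terms containing $f$. Then $|\kappa|\le2r$, and
$$\mathbb E_t\|g_t\|^2\le(1+\bar\rho)\|a_t\|^2+\kappa\langle\nabla f(W_t),a_t\rangle\le4r\|a_t\|^2.\tag{3}$$
With $\delta=\Delta/(16r)$, define
$$\Psi_t=H_t(p)+\kappa\big(f(X_t)-f(p)\big)-2r\eta_t\langle a_t,g_{t-1}\rangle+\delta\eta_t\|g_{t-1}\|^2+\frac{C_0L^2D^2}{\Delta}\eta_t.$$

**Lemma A.2.** There are $C_0,c>0$ such that, whenever $L\eta_t\le c\Delta$,
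$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\tfrac\Delta4\eta_t\|a_t\|^2,\tag{4}$$
$$\eta_t\Psi_t+D^2\ge\tfrac12\|X_t-p\|^2+\tfrac\delta2\eta_t^2\|g_{t-1}\|^2.\tag{5}$$

*Proof.* Let $q_t=\eta_t(\|a_t\|^2+\|g_t\|^2+\|g_{t-1}\|^2)+e_t$. Since $X_{t+1}-X_t=-\eta_tg_t-\lambda_tY_{t+1}$, the points $X_t,X_{t+1},W_{t+1}$ lie within $C\sqrt{\eta_tq_t}$ of $W_t$. Lipschitz continuity and Young's inequality yield
$$-2r\eta_{t+1}\langle a_{t+1},g_t\rangle\le-2r\eta_t\langle a_t,g_t\rangle+\delta\eta_t\|g_t\|^2+\tfrac{r^2}\delta\lambda_t\|a_t\|^2+CL\eta_tq_t,$$
$$\kappa\big(f(X_{t+1})-f(X_t)\big)\le-\kappa\eta_t\langle\nabla f(W_t),g_t\rangle+\tfrac14e_t+\kappa^2\lambda_t\|a_t\|^2+CL\eta_tq_t.$$
Also $W_t-p=X_1-p+\eta_t(Y_{t+1}+g_t-rg_{t-1})$, so
$$\lambda_t\|a_t\|^2\le CL^2D^2\lambda_t+CL^2\eta_t^2q_t.$$
For $C_0$ large, the last term of $\Psi$ absorbs the resulting multiple of $L^2D^2\lambda_t/\Delta$.

Combine these bounds with (1), take $\mathbb E_t$, and use (3) and $\langle a_t,W_t-p\rangle\ge0$. The terms containing $\nabla f$ cancel, leaving
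$$\mathbb E_t\Psi_{t+1}-\Psi_t\le-\tfrac\Delta2\eta_t\|a_t\|^2-\delta\eta_t\|g_{t-1}\|^2-\tfrac34\mathbb E_te_t+C\Big(L\eta_t+\frac{L^2\eta_t^2}\Delta\Big)\mathbb E_tq_t.$$
The last coefficient is at most $Cc\Delta$. By (3), a small $c$ gives (4).

For any $\eta_t$, the absolute values of the second and third terms of $\Psi_t$ sum to at most
$$2rL\|X_t-p\|^2+3r^2L\eta_t^2\|g_{t-1}\|^2.\tag{6}$$
This gives (5) after decreasing $c$. ∎

*Proof of Theorem 4.1(a).* We have $\Psi_1\le CLD^2$ and $\Psi_{T+1}\ge-D^2/\eta_1$. Summing (4) gives $\mathbb E\sum_{t\le T}\eta_t\|a_t\|^2\le CLD^2/\Delta^2$. Apply (3) and Lemma A.1. ∎

### A.3 GAP Analysis with Adaptive Learning Rates

*Proof of Theorem 4.1(b).* Here $C'$ denotes constants independent of $T$. Let $S_t=1+\sum_{s\le t}\|g_s\|^2$. Choose $G\ge1$ with $LG^{-2\theta}\le c\Delta$, and let $\sigma\le\infty$ be the first $t$ with $S_t>G^2$. Lemma A.2 applies for $t>\sigma$, while $\eta_t\ge1/G$ for $t\le\sigma$.

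*The initial phase.* Call a round $t\le\sigma\wedge T$ *large* if $\|a_t\|>2G$, and *small* otherwise. Let $N$ count the large rounds. By (3) and Cauchy–Schwarz applied to $\langle g_t,a_t\rangle$,
$$\mathbb P_t\big(\|g_t\|\ge\|a_t\|/2\big)\ge1/(16r).\tag{7}$$
Since $\sum_{t\le\sigma}\min\{\|g_t\|^2,G^2\}\le2G^2$, it follows that
$$\mathbb EN+\mathbb E\sum_{\text{small}}\|a_t\|^2\le C'.\tag{8}$$

Let $w=\max_{t\le\sigma\wedge T}\|W_t-p\|$. Bound $H_t(p)$ for $t\le\sigma\wedge T$ by (2), using Cauchy–Schwarz on large rounds and monotonicity on small rounds. As $\|W_t-X_t\|\le rG$, we obtain
$$w^2\le C'\Big(1+w\sqrt N+\max_t\Big|\sum_{s\le t,\ \text{small}}\langle u_s,W_s-p\rangle\Big|\Big).$$
Davis's inequality (1970) bounds the expected maximal absolute value of a martingale by a universal multiple of the expected square root of its quadratic variation. With (8), this gives $\mathbb Ew^2\le C'(1+\sqrt{\mathbb Ew^2})$, so $\mathbb Ew^2\le C'$.

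By (7), each large round equals $\sigma$ with conditional probability at least $1/(16r)$. Thus $\mathbb E\sum_{\text{large}}\|a_t\|^2\le16rL^2\,\mathbb Ew^2$. Together with (3) and (8),
$$\mathbb E\sum_{t\le\sigma\wedge T}\|g_t\|^2\le C'.$$
On $\{\sigma<T\}$ we have $\|Y_{\sigma+1}\|\le G(w+rG+D)+\|g_\sigma\|$. Hence (6) gives $\mathbb E[\Psi_{\sigma+1};\sigma<T]\le C'$.

*The remaining rounds.* We finish with a self-bounding argument, as in Hsieh et al. (2022). Sum (4) over $\sigma<t\le T$ and use (5). Including the initial phase,
$$\mathbb ES_T^{1-\theta}-1\le\mathbb E\sum_{t\le T}\eta_t\|g_t\|^2\le C'\big(1+\mathbb ES_T^\theta\big).$$
By Jensen's inequality, $\mathbb ES_T^\theta\le(\mathbb ES_T^{1-\theta})^{\theta/(1-\theta)}$. Since $\theta/(1-\theta)<1$, all these quantities are bounded uniformly in $T$. Lemma A.1 concludes the proof. ∎

## B Analysis above the Threshold

Say that a subspace $\mathcal V$ is a *skew block* if $A$ acts separately on $\mathcal V$ and $\mathcal V^\perp$, and is an invertible skew-symmetric linear map on $\mathcal V$. Superscripts denote orthogonal components. Put $\Gamma_T^{\mathcal V}=\sum_{t\le T}a_t^{\mathcal V}$. If $A(0)=0$ and $\mathcal X$ contains the ball of radius $\varrho$ about $0$, testing against $z\in\mathcal V$ gives
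$$T\operatorname{Gap}_T\ge\varrho\,\|\Gamma_T^{\mathcal V}\|.\tag{9}$$

### B.1 A Small Gap Forces Large Learning Rates

**Lemma B.1.** Let $p=0$, and let $\mathcal A$ be a skew block with $X_1^{\mathcal A}\ne0$ and $u_t^{\mathcal A}=0$ for all $t$. If $\mathbb E\operatorname{Gap}_T=o(T^{-1/2})$, then $\sqrt T\eta_T\to\infty$ in probability.

*Proof.* Write $\Gamma_t=\Gamma_t^{\mathcal A}$, and let $A_0$ be the restriction of $A$ to $\mathcal A$. Sum the identity $X_1^{\mathcal A}=W_t^{\mathcal A}+\eta_t(\Gamma_{t-1}+ra_{t-1}^{\mathcal A})$ over $T\le t<2T$ to get
$$T\|X_1^{\mathcal A}\|\le\|A_0^{-1}(\Gamma_{2T-1}-\Gamma_{T-1})\|+(1+2r)\eta_T\sum_{t\le2T}\|\Gamma_t\|.$$
By (9), the first term on the right has mean $o(\sqrt T)$, and the sum has mean $o(T^{3/2})$. Apply Markov's inequality. ∎

### B.2 Large Learning Rates Force Instability

Consider an orthogonal decomposition $\mathbb R^d=\mathcal A\oplus\mathcal B\oplus\mathcal C$ and an operator $A=\omega A^\circ$, with $A^\circ$ and $X_1$ fixed. Assume that:

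- $\mathcal A$ and $\mathcal B$ are skew blocks, and $A^\circ=J$ on $\mathcal B$;
- on $\mathcal C$, the map $A^\circ$ is bounded, monotone, Lipschitz and zero at the origin;
- $X_1^{\mathcal A}\ne0$ and $X_1^{\mathcal B}=0$.

Let $\alpha_t,\xi_t,h_t,z_t$ be the $\mathcal B$-components of $a_t,u_t,g_t,Y_t$, and let $\Sigma_t=\mathbb E_t\xi_t\xi_t^\top$.

**Lemma B.2.** Let $\Lambda\succ0$ and $P$ be symmetric matrices on $\mathcal B$ with $\Lambda J=J\Lambda$. Write $\|z\|_\Lambda^2=\langle z,\Lambda z\rangle$ and $\tilde\Sigma_t=\Lambda^{1/2}\Sigma_t\Lambda^{1/2}$. Suppose that for some $\mu>0$, independent of $\omega$ and of the rule:

1. $\mathbb E_tu_t=0$, $u_t^{\mathcal A}=0$ and $\mu\|u_t\|\le\|a_t\|$;
2. $\operatorname{tr}\Sigma_t\ge\mu\omega^2$ whenever $\|W_t-X_1\|\le\mu$;
3. in every round,
$$\operatorname{tr}\tilde\Sigma_t-4\|\tilde\Sigma_t\|_{\rm op}-(2r-1)\|\alpha_t\|_\Lambda^2-2\langle\alpha_t,PJ^{-1}\alpha_t\rangle\ge\mu\big(\|\alpha_t\|^2+\operatorname{tr}\Sigma_t\big).\tag{10}$$

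Then the instance is slow for all sufficiently small $\omega>0$.

*Proof.* Implicit constants do not depend on $\omega$, $t$ or the rule. Along each sample path, the $\mathcal A$-component is a noiseless run with the realized learning rates. Lemma A.2, applied to this run, gives $W_t^{\mathcal A}=\mathcal O(1)$. With $\zeta_t=\omega\eta_t$, we therefore have
$$\|a_t-\alpha_t\|=\mathcal O(\omega),\qquad\alpha_t=\zeta_tJ(z_t-rh_{t-1}),\qquad z_{t+1}=z_t-h_t.\tag{11}$$

*Step 1: noise enters $\mathcal B$.* Let $T_0=\lfloor\omega^{-1/2}\rfloor$. By induction, $g_t=\mathcal O(\omega)$ and $W_t-X_1=\mathcal O(\sqrt\omega)$ for $t\le T_0$. Hence $\sum_{t<T_0}\alpha_t=\mathcal O(\omega)$, while condition 2 gives $\mathbb E\|\sum_{t<T_0}\xi_t\|^2\ge(T_0-1)\mu\omega^2$. So the event
$$\Omega_1=\{\|z_{T_0}\|\ge\tfrac12\sqrt\mu\,\omega^{3/4}\}$$
has positive probability.

*Step 2: it grows.* Work on $\Omega_1$. Put $\nu=\omega^{1/8}$, and let $\tau$ be the first $t\ge T_0$ with $\|z_t\|<\omega^{7/8}$.

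If $T_0\le t<\tau$ and $\|h_{t-1}\|\le\|z_t\|$, then (11) and condition 1 give
$$\|h_t\|+\|\xi_t\|=\mathcal O(\omega\|z_t\|+\omega)=\mathcal O(\nu)\|z_t\|.$$
By induction, for $T_0\le t\le\tau$,
$$\|h_{t-1}\|=\mathcal O(\nu)\|z_t\|,\qquad\zeta_tJz_t=\alpha_t+\mathcal O(\nu\|\alpha_t\|).\tag{12}$$
Define
$$F_t=\|z_t\|_\Lambda^2-2r\zeta_t\langle h_{t-1},\Lambda Jz_t\rangle+\zeta_t\langle z_t,Pz_t\rangle=(1+\mathcal O(\nu))\|z_t\|_\Lambda^2.$$
For $t<\tau$, let $F_t'$ be $F_{t+1}$ with $\zeta_t$ in place of $\zeta_{t+1}$. Since $\Lambda J$ is skew, (11) yields
$$F_t'-F_t=-2\langle z_t,\Lambda\xi_t\rangle+\|h_t\|_\Lambda^2-2r\zeta_t\langle h_t,\Lambda Jz_t\rangle-2\zeta_t\langle h_t,Pz_t\rangle+\zeta_t\langle h_t,Ph_t\rangle.$$
All terms after the first are $\mathcal O(\nu\|z_t\|\|h_t\|)$, and $F_t'=(1+\mathcal O(\nu))F_t$. Put $v_t=\|\alpha_t\|^2+\operatorname{tr}\Sigma_t$. By (12),
$$\mathbb E_t(F_t'-F_t)=\operatorname{tr}\tilde\Sigma_t-(2r-1)\|\alpha_t\|_\Lambda^2-2\langle\alpha_t,PJ^{-1}\alpha_t\rangle+\mathcal O(\nu v_t),$$
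$$\mathbb E_t(F_t'-F_t)^2\le\big(4\|\tilde\Sigma_t\|_{\rm op}+\mathcal O(\nu v_t)\big)F_t.$$
Insert these into the identity
$$\frac1{F'}=\frac1F-\frac{F'-F}{F^2}+\frac{(F'-F)^2}{F^2F'}.$$
By (10) and (12), for small $\omega$ and some $c_1>0$,
$$\mathbb E_t\frac1{F_t'}\le\frac1{F_t}-\frac{\mu v_t}{2F_t^2}\le\frac{1-c_1\zeta_t^2}{F_t}.$$
Whatever the rule does next, $F_{t+1}\ge e^{-C_1(\zeta_t-\zeta_{t+1})}F_t'$ for a constant $C_1$. Hence
$$U_t=F_t^{-1}\exp\Big(C_1\zeta_t+c_1\sum_{s=T_0}^{t-1}\zeta_s^2\Big),$$
stopped at $\tau$, is a nonnegative supermartingale. With conditional probability at least $1/2$, it never exceeds $2U_{T_0}=\mathcal O(\omega^{-3/2})$.

A finite $\tau$ would require $U_\tau$ to be at least of order $\omega^{-7/4}$. So there is an event $\Omega_2$ of positive probability on which $\tau=\infty$ and, for some $c_2>0$,
$$\|z_T\|^2\ge c_2\,\omega^{3/2}\exp\Big(c_1\omega^2\sum_{s=T_0}^{T-1}\eta_s^2\Big)\quad\text{for all }T\ge T_0.\tag{13}$$

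*Step 3: contradiction.* Fix such an $\omega$, and suppose $\mathbb E\operatorname{Gap}_T=o(T^{-1/2})$. By Lemma B.1, $\min\{s\eta_s^2,b\}\to b$ in $L^1$ for each $b>0$. Averaging with weights $1/s$ shows that $\sum_{s=T_0}^{T-1}\eta_s^2/\log T\to\infty$ in probability.

Also $\eta_T\ge T^{-1/2}$ with probability tending to one. By (12) and (13), $\|\alpha_T\|\ge T$ with probability at least $\mathbb P(\Omega_2)-o(1)$. But (9) gives $\mathbb E\|\alpha_T\|=\mathbb E\|\Gamma_T^{\mathcal B}-\Gamma_{T-1}^{\mathcal B}\|=o(\sqrt T)$, a contradiction. ∎

## C Construction of Slow Instances

We use subtractive dithering (Schuchman, 1964). For a layer $v=(v_0,v')$ with $v'\in\mathbb R^k$, send $\|v\|$ and $v_0$ in full precision. Here $v_0$ consists of one or two scalars. Round $v'$ to a grid of spacing $\sqrt{12\varepsilon/k}\,\|v\|$, shifted by a uniform random offset shared with the receiver.

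The error on $v'$ is uniform on a centered cube. It has covariance $(\varepsilon/k)\|v\|^2I$ and norm at most $\sqrt{3\varepsilon}\|v\|$. Player $i$ has one layer and uses $\varepsilon=K\rho_i$, with all offsets independent. Thus Assumption 2.1 holds.

When $J(x,y)=(y,-x)$, the symmetric map $P_\kappa(x,y)=\frac\kappa2(y,x)$ satisfies
$$2\langle\alpha,P_\kappa J^{-1}\alpha\rangle=\kappa\big(\|\alpha^1\|^2-\|\alpha^2\|^2\big).\tag{14}$$
We drop the index $t$ below.

### C.1 Proof of Theorem 4.2(a)

Assume $\rho_1\ge\rho_2$ by symmetry. Take $f=\omega(x_0y_0+\langle x,y\rangle)$ with $x,y\in\mathbb R^n$. Let $\mathcal A$ be the $(x_0,y_0)$-plane and $\mathcal B$ its complement. Start from $y_0=1$, with all other coordinates zero.

Conditions 1 and 2 of Lemma B.2 hold, because $\operatorname{tr}\Sigma=\rho_1\|a^1\|^2+\rho_2\|a^2\|^2$ and $a^1$ has the coordinate $\omega y_0$. Also $\|\Sigma\|_{\rm op}\le\operatorname{tr}\Sigma/n$.

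Choose $\Lambda=I$ and $P=P_\kappa$ with $\kappa=(\rho_1-\rho_2)/2$. By (14), for $n\ge5$ the left side of (10) is at least
$$\frac{\operatorname{tr}\Sigma}n+\Big(\frac{\rho_1+\rho_2}2-(2r-1)-\frac{5\rho_1}n\Big)\|\alpha\|^2.$$
So (10) holds for large $n$. ∎

### C.2 Proof of Theorem 4.2(b)

Use complex coordinates with the real inner product. Player 1 controls $x\in\mathbb C^{1+n}$. Players 2 and 3 control the real and imaginary parts of $y\in\mathbb C^{1+n}$. For $\beta>0$, set
$$A^\circ(x,y)=\mathrm i\,(\beta y,\ \beta x+y).$$
This map is skew and invertible, and no player's component depends on that player's variables. Thus $A$ is the gradient field of the losses $\langle z^j,A^j(z)\rangle$, which sum to zero.

Let $\mathcal A$ consist of the first complex coordinates $x_0,y_0$, and let $\mathcal B$ be its complement. Start from $y_0=1$, with all other coordinates zero. Player 1 dithers its $2n$ real coordinates in $\mathcal B$. Conditions 1 and 2 follow as before.

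The matrix $\left(\begin{smallmatrix}0&\beta\\\beta&1\end{smallmatrix}\right)$ has eigenvectors $(\cos\phi,-\sin\phi)$ and $(\sin\phi,\cos\phi)$, where $\phi=\frac12\arctan 2\beta$. Its eigenvalues $\vartheta_1,\vartheta_2$ are distinct and nonzero. Write $\alpha=(\alpha',\alpha'')$ in this eigenbasis, and set
$$\Lambda\alpha=(\alpha',\chi\alpha''),\qquad P\alpha=b\,(\mathrm i\alpha'',-\mathrm i\alpha'),$$
with $\chi>0$ and $b\in\mathbb R$. Both maps are symmetric, $\Lambda$ commutes with $J$, and
$$\langle\alpha,PJ^{-1}\alpha\rangle=b(\vartheta_2^{-1}-\vartheta_1^{-1})\langle\alpha',\alpha''\rangle.$$
With $q=\cos^2\phi+\chi\sin^2\phi$, we have
$$\operatorname{tr}\tilde\Sigma=2n\|\tilde\Sigma\|_{\rm op}=q\operatorname{tr}\Sigma\ge q\rho_1\|\alpha'\cos\phi+\alpha''\sin\phi\|^2.$$
Choose $b$ to cancel the cross term of this square. For $n\ge3$, the left side of (10) is then at least
$$\frac qn\operatorname{tr}\Sigma+\big(q\rho_1\cos^2\phi-(2r-1)\big)\|\alpha'\|^2+\big(q\rho_1\sin^2\phi-(2r-1)\chi\big)\|\alpha''\|^2-\frac{3q\rho_1}n\|\alpha\|^2.$$
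Choose $\beta$ so small that $\rho_1\cos^4\phi>2r-1$. Next choose $\chi$ so that $(2r-1)\chi<\rho_1\cos^2\phi\sin^2\phi$. Then (10) holds for large $n$. ∎

### C.3 Proof of Theorem 4.5

Let $k=2n$. Kashin's theorem (1977) provides a universal $c_0>0$ and an orthogonal $n\times n$ matrix $U$ such that
$$\|v\|_1\ge c_0\sqrt k\,\|v\|\quad\text{for all }v\in\mathcal E=\{(w,Uw):w\in\mathbb R^n\}.$$
The projector onto $\mathcal E$ has all diagonal entries equal to $1/2$. Fix a unit vector $e\in\mathcal E$, and let $\Pi$ project onto $\mathcal E'=\mathcal E\cap e^\perp$. For $x,y\in\mathbb R^k$, take
$$f=\omega\Big(x_0y_0+\langle x,\Pi y\rangle+\sqrt{1+\langle x,e\rangle^2}\Big).$$
Only the layer $x$ is quantized. Let $\mathcal A$ be the $(x_0,y_0)$-plane, $\mathcal B=\mathcal E'\times\mathcal E'$, and $\mathcal C$ the rest. Start from $y_0=1$, $x=e$, $x_0=0$, $y=0$.

The vector being quantized is $v=\nabla_xf\in\mathcal E$, and $\|\alpha^1\|\le\|v\|$. The rounding errors of its coordinates are independent and at most $\|v\|$ in size, which gives condition 1. Their variances satisfy
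$$(\ell_1\|v\|-|v_j|)\,|v_j|\le\sigma_j^2\le\|v\|^2/4.$$
Hence $4\|\Sigma\|_{\rm op}\le\|v\|^2$. For $C_*=22/c_0$,
$$\operatorname{tr}\Sigma=\frac1K\sum_j\sigma_j^2\big(\tfrac12-e_j^2\big)\ge\frac{c_0\ell_1\sqrt k-2}{2K}\|v\|^2\ge10r\|v\|^2.$$
Within distance $1/2$ of $X_1$ we have $\|v\|\ge\omega/3$, which gives condition 2. With $\Lambda=I$ and $P=P_{2r}$, the left side of (10) is at least
$$\operatorname{tr}\Sigma-\|v\|^2-(4r-1)\|\alpha^1\|^2+\|\alpha^2\|^2\ge\tfrac12\operatorname{tr}\Sigma+\|\alpha\|^2.$$
Lemma B.2 applies. ∎

## D Proof of Proposition 5.1

Take $f=\omega x_0y_0$, and give player 1 two further coordinates $x_1,x_2$ that do not affect $f$. Identify $(x_0,y_0)$ with $x_0+\mathrm iy_0$, so that $A$ acts there as multiplication by $-\mathrm i\omega$. Let $Z_t=R_te^{\mathrm i\phi_t}$ and $w_t$ be the complex coordinates of $X_t$ and $W_t$, with $w_0=0$.

Let $u_t$ have a fair random sign, point along $x_1$ in odd rounds and along $x_2$ in even rounds, and satisfy
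$$\|u_t\|^2=\tfrac\rho3(2+\cos\arg w_t)\,\|a_t\|^2.$$
Assumption 2.1 holds. Under either rule, $\eta_t$, $Z_t$ and $w_t$ are deterministic.

Set $(b_0,b_1)=(4\rho/3,\,2\rho/3)$ for (Def), and $(b_0,b_1)=(1+2\rho/3,\,\rho/3)$ for (Ada). Start from $Z_1=D_0:=8\sqrt{b_0}/b_1$, and put $R_*=b_1D_0/(4b_0)<D_0$. With $\zeta_t=\omega\eta_t$, the updates read
$$w_t=Z_t+\mathrm i\zeta_tw_{t-1},\qquad Z_{t+1}-D_0=\frac{\eta_{t+1}}{\eta_t}\,(Z_t-D_0+\mathrm i\zeta_tw_t).$$

Let $\omega$ be small and $t\ge2$, and suppose the radius has stayed in $[R_*/2,2D_0]$ up to time $t$. Then $w_{t-1}$ and $w_t$ both equal $Z_t+\mathcal O(\zeta_t)$, so
$$\eta_{t+1}^{-2}-\eta_t^{-2}=\omega^2\big(R_t^2(b_0+b_1\cos\phi_t)+\mathcal O(\zeta_t)\big).\tag{15}$$
Consequently $\zeta_{t+1}=\zeta_t+\mathcal O(\zeta_t^3)$, and
$$Z_{t+1}=(1+\mathrm i\zeta_t-\zeta_t^2)Z_t+\tfrac12\zeta_t^2R_t^2(b_0+b_1\cos\phi_t)(D_0-Z_t)+\mathcal O(\zeta_t^3).$$
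In polar form, $\phi_{t+1}=\phi_t+\zeta_t+\mathcal O(\zeta_t^2)$ and $R_{t+1}^2=R_t^2+\zeta_t^2B(R_t,\phi_t)+\mathcal O(\zeta_t^3)$, where
$$B(R,\phi)=R^2\big[-1+(b_0+b_1\cos\phi)(D_0R\cos\phi-R^2)\big].$$
The angular mean of $B$ is $\bar B(R)=R^2(-1+b_1D_0R/2-b_0R^2)$. It is positive at $R_*$ and negative at $3D_0/2$. Define
$$I_t=R_t^2-\zeta_t\int_0^{\phi_t}\big(B(R_t,\phi)-\bar B(R_t)\big)\,d\phi.$$
The integral is smooth and periodic in $\phi_t$. Hence
$$I_t=R_t^2+\mathcal O(\omega),\qquad I_{t+1}-I_t=\zeta_t^2\big(\bar B(R_t)+\mathcal O(\omega)\big).$$
Thus $I_t$ moves in steps of size $\mathcal O(\omega^2)$, increases near $R_*^2$, and decreases near $9D_0^2/4$. Since $I_2=D_0^2+\mathcal O(\omega)$, it stays between these two values. By induction, the radius stays in $[R_*/2,2D_0]$ forever.

As $b_0>b_1$, (15) now shows that $\sqrt t\,\eta_t$ is bounded. By Lemma B.1, $\mathbb E\operatorname{Gap}_T$ is not $o(T^{-1/2})$. ∎
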